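# Sharp thresholds and perturbation bounds for the extended vertical linear complementarity problem with positive definite blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An extended vertical linear complementarity problem (EVLCP) with $k+1$ symmetric positive definite blocks need not be uniquely solvable. We determine how well conditioned the blocks must be to exclude this. For arbitrary blocks, the critical condition number is $(\sqrt{k+1}+1)/(\sqrt{k+1}-1)$. For blocks that increase in the Loewner order, it is the root of an explicit equation. It equals $9+4\sqrt5$ for two blocks and $9$ for three, and it behaves like $1+\pi/\ln k$ for large $k$. Below these thresholds we obtain sharp or asymptotically sharp perturbation bounds in the 2-norm. We also show that, for given blocks, the best bound independent of orthonormal basis and multiplicity is given by a semidefinite program.

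## 1 Introduction

Given $\mathbf M=(M_0,\dots,M_k)$ and $\mathbf q=(q_0,\dots,q_k)$ with $M_i\in\mathbb R^{n\times n}$, $q_i\in\mathbb R^n$ and $k\ge1$, EVLCP$(\mathbf M,\mathbf q)$ asks for $x\in\mathbb R^n$ satisfying the componentwise equation

$$\min\{M_0x+q_0,\ M_1x+q_1,\ \dots,\ M_kx+q_k\}=0. \tag{1.1}$$

For $M_0=I$ and $q_0=0$ this is the vertical problem (VLCP) of Cottle and Dantzig [2]. If also $k=1$, it is the linear complementarity problem (LCP). Problem (1.1) has exactly one solution for every $\mathbf q$ if and only if $\mathbf M$ has the *row $\mathcal W$-property* [3]:

$$\min_i M_ix\le0\le\max_i M_ix\quad\Longrightarrow\quad x=0 .$$

Let $\mathcal D$ be the set of tuples $D=(D_0,\dots,D_k)$ of nonnegative diagonal matrices with sum $I$, and write $S_{\mathbf M}=\sum_iD_iM_i$. Under the row $\mathcal W$-property, the sensitivity of the solution is governed by

$$\alpha_\ell(\mathbf M)=\max_{\mathcal D}\|S_{\mathbf M}^{-1}D_\ell\|,\qquad \alpha(\mathbf M)=\max_{\mathcal D}\|S_{\mathbf M}^{-1}\|\ \ge\ \alpha_\ell(\mathbf M).$$

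All norms in this paper are 2-norms.

**Lemma 1.1** ([12, Theorem 3.1], [13, Theorem 3.1]). *Let $\mathbf M$ have the row $\mathcal W$-property, and let $x^*$, $y^*$ be the solutions for $\mathbf q$, $\tilde{\mathbf q}$. Then, for every $x$,*

$$\|x^*-y^*\|\le\sum_i\alpha_i(\mathbf M)\|q_i-\tilde q_i\|,\qquad \|x-x^*\|\le\alpha(\mathbf M)\,\big\|\min_i(M_ix+q_i)\big\| .$$

The explicit estimates of these constants in [12, 13, 14] require diagonal dominance or a condition of $H$-matrix type. For the LCP, Chen and Xiang also gave a spectral formula.

**Lemma 1.2** ([1, Theorem 2.7]). *If $M$ is symmetric positive definite, then $\alpha_1(I,M)=\|M^{-1}\|$.*

Wu, Li and Wang [12, Remarks 3.3 and 3.4] observed that Lemma 1.2 does not carry over to the EVLCP. The positive definite matrices

$$P=\begin{bmatrix}1&1\\1&2\end{bmatrix},\qquad P'=\begin{bmatrix}2&1\\1&1\end{bmatrix} \tag{1.2}$$

do not even have the row $\mathcal W$-property.

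We ask how ill conditioned such a counterexample has to be, and what replaces Lemma 1.2 when none exists. Our main interest is in *ordered* blocks,

$$\mu I\preceq M_0\preceq M_1\preceq\dots\preceq M_k\preceq\kappa\mu I,\qquad \mu>0,\ \kappa>1. \tag{1.3}$$

Every LCP in Lemma 1.2 is ordered after scaling. Ordered blocks also come from Hamilton–Jacobi–Bellman (HJB) equations whose diffusion and reaction coefficients are monotone in the control, as in [12, Example 5.3]. To our knowledge the question has not been studied. Our results are the following.

- For $N\ge3$, let $\kappa_N>1$ be the root of
$$\frac1{\kappa^{1/N}-1}=\sum_{l=1}^{N-1}\frac1{|\kappa^{1/N}-e^{2\pi \mathrm{i}l/N}|}.$$
For $n\ge2$, condition (1.3) forces the row $\mathcal W$-property exactly when $\kappa<\kappa_N$, where $N=1+\min\{n,k+1\}$. The accompanying bound on $\alpha(\mathbf M)$ is asymptotically sharp (Theorem 3.4). After rescaling, the pair (1.2) lies exactly on the threshold.
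- For ordered VLCPs and commuting ordered blocks, we give an attained perturbation bound and a linearly convergent iteration, both valid up to the threshold (Theorem 3.3).
- Without the ordering, we find the exact threshold and the exact worst case of $\alpha_\ell$ (Theorem 3.2).
- A linear matrix inequality characterizes the block matrices that have the row $\mathcal W$-property in every orthonormal basis and every multiplicity (Theorem 3.1).

Several ideas come from other fields. The existence of an orthonormal basis in which $x$ violates the row $\mathcal W$-property is closely related to *antidistinguishability* of the vectors $M_ix$ in quantum information. Johnston, Russo and Sikora [5] describe that property by a cone of Gram matrices, and decide it for circulant Gram matrices. The cone in Lemma 3.1 is a variant of theirs, and the equation for $\kappa_N$ is the equality case of their Theorem 5.1 for one particular circulant. What is new here is the exact reduction of all noncommuting chains (1.3) to that circulant. The reduction uses Naimark's dilation and the Fourier analysis of circulant Hadamard multipliers, as in Mathias [7]. The logarithm is the one familiar from triangular truncation [6].

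Section 2 collects lemmas. Sections 3 and 4 treat absolute and relative perturbation bounds, Section 5 gives examples, and Section 6 concludes.

We close this section with notation. For symmetric matrices, $A\preceq B$ ($A\prec B$) means that $B-A$ is positive semidefinite (definite). The symbols $\le$, $|\cdot|$, $\min$ and $\max$ act entrywise. Coordinates are numbered from $0$, the $e_i$ are the coordinate vectors, and $e=\sum_ie_i$. The number and order of the matrices in $\mathcal D$ are taken from the context. A *vertex* of $\mathcal D$ is a tuple with entries in $\{0,1\}$, and the corresponding $S_{\mathbf M}$ is a *row representative* of $\mathbf M$.

## 2 Some lemmas

**Lemma 2.1** ([12, Lemmas 2.1 and 2.2]; see also [11]).

1. *For any vectors $a_i,b_i\in\mathbb R^n$ there is $D\in\mathcal D$ with $\min_ia_i-\min_ib_i=\sum_iD_i(a_i-b_i)$.*
2. *$\mathbf M$ has the row $\mathcal W$-property if and only if $S_{\mathbf M}$ is nonsingular for all $D\in\mathcal D$.*

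The next lemma is a standard consequence of multilinearity.

**Lemma 2.2.** *If all row representatives of $\mathbf M$ have positive determinant, then $\mathbf M$ has the row $\mathcal W$-property, and the maxima defining $\alpha_\ell(\mathbf M)$ and $\alpha(\mathbf M)$ are attained at vertices.*

**Proof.** The set $\mathcal D$ is a product of $n$ simplices, one for each row. The functions $\det S_{\mathbf M}$, $\operatorname{adj}S_{\mathbf M}$ and $(\operatorname{adj}S_{\mathbf M})D_\ell$ are affine on each simplex separately. For the last one, note that column $s$ of the adjugate does not involve row $s$. Hence all three are convex combinations of their vertex values, with the same weights. It follows that $\det S_{\mathbf M}>0$. Dividing by it shows that $S_{\mathbf M}^{-1}$ and $S_{\mathbf M}^{-1}D_\ell$ are also convex combinations of their vertex values. □

For $N\ge2$ and $\kappa>1$, put $\theta=\kappa^{1/N}$, $\omega=e^{2\pi\mathrm i/N}$ and

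$$h=h_N(\kappa)=\sum_{l=1}^{N-1}\frac{\theta-1}{|\theta-\omega^l|}. \tag{2.1}$$

**Lemma 2.3.** *The function $h_N$ increases strictly from $0$ to $N-1$ on $(1,\infty)$. Hence $h_N(\kappa)<1$ if and only if $\kappa<\kappa_N$, where $\kappa_2=\infty$ and $h_N(\kappa_N)=1$ for $N\ge3$. Moreover,*

$$\kappa_3=9+4\sqrt5,\qquad\kappa_4=9,\qquad \kappa_N=1+\frac{\pi}{\ln N}+O\Big(\frac1{\ln^2N}\Big).$$

**Proof.** Let $b_l=\sin(\pi l/N)$ and $\xi=(\theta-1)/(2\sqrt\theta)=\sinh\frac{\ln\kappa}{2N}$. Since $|\theta-\omega^l|^2=(\theta-1)^2+4\theta b_l^2$, we have

$$h=\sum_{l=1}^{N-1}\frac{\xi}{\sqrt{\xi^2+b_l^2}},$$

which gives the first assertion.

For $N=3$, the equation $h=1$ gives $\xi=1/2$. Thus $\sqrt\theta=(1+\sqrt5)/2$ and $\theta^3=9+4\sqrt5$. For $N=4$ and $\theta=\sqrt3$, (2.1) gives $h=(\sqrt3-1)+(2-\sqrt3)=1$.

The $l$th term of the sum lies between $\xi/b_l-\xi^3/(2b_l^3)$ and $\xi/b_l$. Since $1/\sin t-1/t$ is bounded on $(0,\pi/2]$, we have $\sum b_l^{-1}=\frac{2N}\pi(\ln N+O(1))$ and $\sum b_l^{-3}=O(N^3)$. Therefore

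$$h_N(\kappa)=\frac{\ln\kappa}{\pi}\big(\ln N+O(1)\big)\quad\text{uniformly for }0<\ln\kappa\le1. \tag{2.2}$$

For large $N$ the root $\kappa_N$ therefore lies in this range, and $\ln\kappa_N=\pi/(\ln N+O(1))$. □

The function $h$ arises because a triangular pattern is diagonally similar to a circulant.

**Lemma 2.4.** *For $0\le i,j<N$, let $a_{ij}=\kappa$ if $j<i$ and $a_{ij}=1$ otherwise. Put $c_{ij}=\theta^{j-i}a_{ij}$. Then $C=(c_{ij})$ is a circulant with eigenvalues $\lambda_l=(\kappa-1)/(\theta\omega^l-1)$. Its row and column sums equal $\lambda_0$, and*

$$c_{ij}=\frac1N\sum_{l=0}^{N-1}\lambda_l\,\omega^{l(i-j)},\qquad \sum_{l=1}^{N-1}|\lambda_l|=h\lambda_0. \tag{2.3}$$

**Proof.** Since $\kappa=\theta^N$, we have $c_{ij}=\theta^{(j-i)\bmod N}$. The eigenvalues are the geometric sums $\sum_{t=0}^{N-1}(\theta\omega^l)^t$. Fourier inversion and (2.1) give (2.3). □

## 3 Perturbation bounds

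### 3.1 Framework of basis-independent bounds

A *copy* of $\mathbf M$ is a block matrix $\mathbf M'$ with $M_i'=Q(I_r\otimes M_i)Q^T$, where $r\ge1$ and $Q$ is orthogonal. Spectral bounds, Loewner inequalities and commutation relations all pass to copies. So a conclusion drawn from such hypotheses in every dimension must hold for all copies. We first determine the strongest conclusion of this kind. Symmetry of the blocks is not needed here.

Let $\mathcal V=\{v\in\mathbb R^{k+1}:\min_iv_i\le0\le\max_iv_i\}$ and

$$\mathcal Y=\{Y=(y_{ij})=Y^T:\ v^TYv\le0\ \text{ for all }v\in\mathcal V\}.$$

The set $\mathcal V$ is the union of the sets $\{v:v_iv_j\le0\}$, $i<j$. By the S-lemma [9], $Y\in\mathcal Y$ if and only if there are $t_{ij}\ge0$ with

$$Y\preceq t_{ij}(e_ie_j^T+e_je_i^T)\qquad(i<j). \tag{3.1}$$

The next proof follows the separation argument that makes the S-procedure lossless in robust control [8].

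**Lemma 3.1.** *Let $X_0,\dots,X_k\in\mathbb R^{n\times p}$, and let $H$ be symmetric of order $p$. Exactly one of the following holds.*

*(a) $\sum_{i,j}y_{ij}X_i^TX_j\succ H$ for some $Y\in\mathcal Y$.*

*(b) There are $r\ge1$, an orthogonal $Q$ of order $rn$, $D\in\mathcal D$ and $z\ne0$ with*
$$z^T(I_r\otimes H)z\ge0,\qquad \sum_iD_iQ(I_r\otimes X_i)z=0.$$

**Proof.** Vectors $w_0,\dots,w_k$ satisfy $\sum D_iw_i=0$ for some $D\in\mathcal D$ exactly when every row of $[w_0,\dots,w_k]$ lies in $\mathcal V$. If both statements held, then $w_i=Q(I_r\otimes X_i)z$ would give the contradiction

$$0\ge\sum y_{ij}w_i^Tw_j>z^T(I_r\otimes H)z\ge0.$$

Let $\mathcal K$ be the convex cone generated by $\{vv^T:v\in\mathcal V\}$. It is closed, because its section of trace one is compact. Put $\Gamma(Z)=(\operatorname{tr}X_iZX_j^T)_{i,j}$ and consider the compact convex set

$$\Omega=\{(\Gamma(Z),\operatorname{tr}HZ):\ Z\succeq0,\ \operatorname{tr}Z=1\}.$$

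If $\Omega$ misses $\mathcal K\times[0,\infty)$, strict separation gives $Y\in\mathcal Y$ and $\tau\ge0$ with $\sum y_{ij}X_i^TX_j\succ\tau H$. Increasing $\tau$ slightly and dividing by it gives (a).

Otherwise some $Z\succeq0$ of trace one has $\Gamma(Z)\in\mathcal K$ and $\operatorname{tr}HZ\ge0$. Adding zero terms if necessary, write

$$Z=\sum_{t=1}^rz_tz_t^T,\qquad\Gamma(Z)=\sum_{s=1}^{rn}v_sv_s^T,\quad v_s\in\mathcal V.$$

Stack the $z_t$ into a vector $z$. The matrix with columns $(I_r\otimes X_i)z$ and the matrix with rows $v_s^T$ have the same size and the same Gram matrix $\Gamma(Z)$. Hence an orthogonal $Q$ maps the first to the second, which gives (b). □

**Theorem 3.1.** *All copies of $\mathbf M$ have the row $\mathcal W$-property if and only if*

$$\sum_{i,j}y_{ij}M_i^TM_j\succ0\quad\text{for some }Y\in\mathcal Y. \tag{3.2}$$

*In that case, put $X_\ell=[M_\ell,\,-I]$ and $X_i=[M_i,\,0]$ for $i\ne\ell$. Then the supremum over all copies satisfies*

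$$\sup_{\mathbf M'}\alpha_\ell(\mathbf M')^2=\inf\Big\{\gamma>0:\ \sum_{i,j}y_{ij}X_i^TX_j\succ\begin{bmatrix}I&0\\0&-\gamma I\end{bmatrix}\text{ for some }Y\in\mathcal Y\Big\}<\infty. \tag{3.3}$$

**Proof.** For $X_i=M_i$ and $H=0$, alternative (b) says that some $S_{\mathbf M'}$ is singular. This proves the first assertion.

For the data in (3.3), alternative (b) says that some copy admits $D\in\mathcal D$ and $(x,u)\ne0$ with $S_{\mathbf M'}x=D_\ell u$ and $\|x\|^2\ge\gamma\|u\|^2$. Since $S_{\mathbf M'}$ is nonsingular, this means $\alpha_\ell(\mathbf M')^2\ge\gamma$. So $\gamma$ is feasible exactly when it exceeds $\alpha_\ell(\mathbf M')^2$ for every copy, and the equality follows.

Finally, scale $Y$ so that the sum in (3.2) is $\succ I$. A Schur complement then shows that every large $\gamma$ is feasible. □

**Remark 3.1.** By (3.1), problem (3.3) is a semidefinite program of polynomial size. For $k=1$, condition (3.2) reads $M_0^TM_1+M_1^TM_0\succ0$. For $\mathbf M=(I,M)$, let $\nu>0$ be the least eigenvalue of $(M+M^T)/2$. Then $\gamma$ is feasible exactly when $2t\nu>1+t^2/\gamma$ for some $t>0$, that is, when $\gamma>\nu^{-2}$. This recovers the usual constant $1/\nu$ of the positive definite LCP; compare [1].

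### 3.2 Estimations of $\alpha_\ell(\mathbf M)$ and $\alpha(\mathbf M)$

We now give closed forms in two cases: (1) each block has its spectrum in a given interval; (2) the blocks are ordered.

#### 3.2.1 Case 1

Given $0<\mu_i\le L_i$, put $m_i=(L_i+\mu_i)/2$ and $\sigma_i=(L_i-\mu_i)/(L_i+\mu_i)$.

**Theorem 3.2.** *Let $n\ge k+1$. All $\mathbf M$ with $\mu_iI\preceq M_i\preceq L_iI$ $(0\le i\le k)$ have the row $\mathcal W$-property if and only if $\sum_i\sigma_i^2<1$. In that case,*

$$\max_{\mathbf M}\alpha_\ell(\mathbf M)=\frac1{m_\ell(t_\ell-\sigma_\ell)},\qquad t_\ell=\Big(1-\sum_{i\ne\ell}\sigma_i^2\Big)^{1/2}. \tag{3.4}$$

**Proof.** The hypothesis on $M_i$ says $\|M_i-m_iI\|\le m_i\sigma_i$. Suppose $\sum\sigma_i^2<1$, so that $t_\ell>\sigma_\ell$. Let $D$ be a vertex and $S_{\mathbf M}x=D_\ell u$. For $i\ne\ell$ we have $D_iM_ix=0$, and hence $\|D_ix\|\le\sigma_i\|x\|$. Therefore $\|D_\ell x\|\ge t_\ell\|x\|$, and

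$$\|u\|\ge\|D_\ell M_\ell x\|\ge m_\ell(t_\ell-\sigma_\ell)\|x\|.$$

Taking $u=0$ shows that all representatives are nonsingular. The class is convex and contains $(m_0I,\dots,m_kI)$, so their determinants are positive. Lemma 2.2 gives the row $\mathcal W$-property and the upper bound in (3.4).

For sharpness we may take $n=k+1$, since direct summands $m_iI$ can be appended. Let $D_i=e_ie_i^T$. For a unit vector $x\ge0$, let $H_i$ be the Householder reflection with $H_ix=-e_i$, and set

$$M_i=m_i\big(I+\min\{\sigma_i,x_i\}H_i\big).$$

These blocks belong to the class, and $(S_{\mathbf M}x)_i=m_i\max\{x_i-\sigma_i,0\}$. If $\sum\sigma_i^2\ge1$, take $x$ proportional to $(\sigma_i)$, so that $S_{\mathbf M}x=0$. Otherwise take $x_\ell=t_\ell$ and $x_i=\sigma_i$ for $i\ne\ell$. Then $S_{\mathbf M}x=m_\ell(t_\ell-\sigma_\ell)e_\ell$, which gives equality in (3.4). □

**Remark 3.2.** For $k=1$ and $\mu_0=L_0=1$, (3.4) gives $\alpha_1\le1/\mu_1$, as in Lemma 1.2. If all $L_i/\mu_i$ equal $\kappa$, the condition becomes

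$$\kappa<\frac{\sqrt{k+1}+1}{\sqrt{k+1}-1}. \tag{3.5}$$

For two blocks, $\sigma_0^2+\sigma_1^2<1$ is the classical condition of Strang [10] and Gustafson [4] ensuring $M_0M_1+M_1M_0\succ0$.

#### 3.2.2 Case 2

We use $\theta$, $h$, $a_{ij}$, $c_{ij}$ and $\lambda_l$ from Section 2. We begin with chains that start at the identity, together with a weighted mean $B$:

$$I=A_0\preceq A_1\preceq\dots\preceq A_{N-1}\preceq\kappa I,\qquad B=\frac1N\sum_{i=0}^{N-1}\theta^{-i}A_i. \tag{3.6}$$

The matrices $A_i$ need not commute.

**Lemma 3.2.** *Assume (3.6) and $h\le1$. Then for all $D\in\mathcal D$ and all $x$,*

$$\Big\|\sum_{i=0}^{N-1}\theta^{-i}D_iA_ix-Bx\Big\|\le h\,\|Bx\|. \tag{3.7}$$

**Proof.** Put $A_N=\kappa I$ and $E_j=(A_{j+1}-A_j)/(\kappa-1)$ for $0\le j<N$. Then

$$E_j\succeq0,\qquad\sum_jE_j=I,\qquad A_i=\sum_ja_{ij}E_j.$$

Stack $E_0^{1/2},\dots,E_{N-1}^{1/2}$ into $V\in\mathbb R^{Nn\times n}$. Let $Q_j$ be the coordinate projection of $\mathbb R^{Nn}$ onto its $j$th block. Then $V^TV=I$ and $V^TQ_jV=E_j$. Define

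$$F_0=VD_0V^T+I-VV^T,\qquad F_i=VD_iV^T\quad(i\ge1).$$

The $F_i$ commute, are positive semidefinite, and sum to $I$. Moreover,

$$F_i\sum_ja_{ij}Q_jV=VD_iA_i\qquad(0\le i<N). \tag{3.8}$$

For $i\ge1$ this follows from $V^TQ_jV=E_j$. For $i=0$ it follows from $a_{0j}=1$ and $F_0V=VD_0$.

Let $y=\sum_i\theta^{-i}D_iA_ix$ and $z=\sum_j\theta^{-j}Q_jVx$. By (3.8) and Lemma 2.4,

$$Vy=\sum_{i,j}c_{ij}F_iQ_jz=\frac1N\sum_{l=0}^{N-1}\lambda_l\Big(\sum_i\omega^{li}F_i\Big)\Big(\sum_j\omega^{-lj}Q_j\Big)z .$$

The second bracket is unitary. The first has norm at most $1$, as one sees by diagonalizing the $F_i$ simultaneously. The term with $l=0$ is $w=\lambda_0z/N$. Hence (2.3) gives

$$\|Vy-w\|\le h\|w\|. \tag{3.9}$$

The columns of $C$ sum to $\lambda_0$, so

$$B=\frac1N\sum_{i,j}c_{ij}\theta^{-j}E_j=\frac{\lambda_0}N\sum_j\theta^{-j}E_j.$$

Thus $V^Tw=Bx$, and we may write $w=VBx+w'$ with $V^Tw'=0$. Squaring (3.9) yields

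$$\|y-Bx\|^2+\|w'\|^2\le h^2\big(\|Bx\|^2+\|w'\|^2\big).$$

Since $h\le1$, (3.7) follows. □

The next lemma shows that nothing was lost in this estimate.

**Lemma 3.3.** *For all $N\ge2$ and $\kappa>1$, there are commuting $N\times N$ matrices satisfying (3.6) and a vector $x$ with*

$$Bx=e,\qquad (A_ix)_i=(1-h)\theta^i\quad(0\le i<N).$$

**Proof.** Let

$$U=(u_{ij})=\frac2Nee^T-C(C^TC)^{-1/2}.$$

This is a real circulant. In the Fourier basis its eigenvalues are $1$ for $l=0$ and $-\lambda_l/|\lambda_l|$ for $l\ge1$. So $U$ is orthogonal and $Ue=e$. The circulant $CU^T$ has trace $\lambda_0-\sum_{l\ge1}|\lambda_l|=\lambda_0(1-h)$. Its diagonal is constant, and therefore

$$\sum_jc_{ij}u_{ij}=\frac{\lambda_0(1-h)}N\quad\text{for every }i. \tag{3.10}$$

Define

$$A_i=U\operatorname{diag}(a_{i0},\dots,a_{i,N-1})\,U^T,\qquad x=\frac N{\lambda_0}\,U(1,\theta,\dots,\theta^{N-1})^T.$$

The $A_i$ commute and satisfy (3.6), and

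$$\theta^{-i}A_ix=\frac N{\lambda_0}\,U(c_{i0},\dots,c_{i,N-1})^T.$$

By (3.10), entry $i$ of this vector is $1-h$. Averaging these vectors over $i$ gives $Bx=Ue=e$. □

**Theorem 3.3.** *Let $N=k+1$ and let $M_0$ be nonsingular. Suppose that the matrices $A_i=M_iM_0^{-1}$ are symmetric and satisfy (3.6). Put $\bar M=\frac1N\sum_i\theta^{-i}M_i$. If $\kappa<\kappa_N$, the following statements hold.*

*(i) $\mathbf M$ has the row $\mathcal W$-property, and*
$$\alpha_\ell(\mathbf M)\le\frac{\|\bar M^{-1}\|}{\theta^\ell(1-h)}.$$

*(ii) The solutions $x^*$, $y^*$ for $\mathbf q$, $\tilde{\mathbf q}$ satisfy*
$$\|\bar M(x^*-y^*)\|\le\frac1{1-h}\,\Big\|\max_i\theta^{-i}|q_i-\tilde q_i|\Big\|.$$

*(iii) The map $x\mapsto x-\bar M^{-1}\min_i\theta^{-i}(M_ix+q_i)$ is a contraction with factor $h$ in the norm $\|\bar M\cdot\|$. Its fixed point is $x^*$.*

*For $n\ge N$ these results are sharp, even among commuting blocks with $M_0=I$: the constant in (ii) is attained for every $\kappa<\kappa_N$, and the row $\mathcal W$-property can fail for every $\kappa\ge\kappa_N$.*

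**Proof.** Given $D\in\mathcal D$, put $G=\sum_i\theta^iD_i\succeq I$ and $D_i'=\theta^iG^{-1}D_i$. Then $D'\in\mathcal D$ and

$$G^{-1}S_{\mathbf M}=\sum_i\theta^{-i}D_i'A_iM_0,\qquad \bar M=BM_0.$$

Lemma 3.2 gives $\|G^{-1}S_{\mathbf M}x\|\ge(1-h)\|\bar Mx\|$ for all $x$. Hence $S_{\mathbf M}$ is nonsingular and

$$\|S_{\mathbf M}^{-1}G\|\le\frac{\|\bar M^{-1}\|}{1-h}. \tag{3.11}$$

Since $D_\ell=\theta^{-\ell}GD_\ell'$, this proves (i).

The solutions of (1.1) are the zeros of $\Phi(x)=\min_i\theta^{-i}(M_ix+q_i)$. Lemmas 2.1 and 3.2 give

$$\|\bar M(x-y)-(\Phi(x)-\Phi(y))\|\le h\|\bar M(x-y)\|,$$

which is (iii). In particular, $(1-h)\|\bar M(x^*-y^*)\|\le\|\Phi(y^*)\|$. As $y^*$ solves the perturbed problem, $|\Phi(y^*)|\le\max_i\theta^{-i}|q_i-\tilde q_i|$. This proves (ii).

For sharpness it suffices to treat $n=N$, since the matrices can be padded with an identity and the vectors with zeros. Take $M_i=A_i$ and $x$ from Lemma 3.3, and let

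$$q_i=t(e-e_i),\qquad\tilde q_i=q_i-(1-h)\theta^ie .$$

For large $t>0$ the solutions are $x^*=0$ and $y^*=x$, and both sides of (ii) equal $\|e\|$. At $\kappa=\kappa_N$ we have $h=1$, so $(A_ix)_i=0$ for all $i$ and a row representative is singular. The same example is admissible for every larger $\kappa$. □

**Remark 3.3.** Theorem 3.3 covers the VLCP with $I\preceq M_1\preceq\dots\preceq M_k\preceq\kappa I$. It also covers commuting positive definite blocks with $M_0\preceq\dots\preceq M_k\preceq\kappa M_0$, however ill conditioned $M_0$ is.

For the LCP, scale $M$ to have least eigenvalue $1$. Then $\kappa_2=\infty$, $1-h=2/(\theta+1)$ and $\|\bar M^{-1}\|=2\theta/(\theta+1)$. So (i) reads $\alpha_1\le1$, which is the value in Lemma 1.2.

We now come to the main result.

**Theorem 3.4.** *Let $n\ge2$ and $N=1+\min\{n,k+1\}$. All $\mathbf M$ satisfying (1.3) have the row $\mathcal W$-property if and only if $\kappa<\kappa_N$. In that case,*

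$$\frac1\mu\cdot\frac{\kappa_N-1}{\kappa_N-\kappa}\ \le\ \sup_{\mathbf M}\alpha(\mathbf M)\ \le\ \frac1\mu\cdot\frac{\sqrt\kappa}{1-h_N(\kappa)}. \tag{3.12}$$

**Proof.** We may assume $\mu=1$. Let $\kappa<\kappa_N$, and let $R$ be a row representative of $\mathbf M$. Its rows come from at most $N-1$ blocks. Choose $N-1$ blocks that include these, call them $A_1\preceq\dots\preceq A_{N-1}$, and adjoin $A_0=I$. Then $R$ is a representative of $\mathbf A=(A_0,\dots,A_{N-1})$.

By Theorem 3.3, $\det S_{\mathbf A}$ does not vanish on the connected set $\mathcal D$. It equals $1$ when $D_0=I$, so $\det R>0$. By the arithmetic–geometric mean inequality,

$$B\succeq\frac1N\sum_i\theta^{-i}I\succeq\theta^{-(N-1)/2}I\succeq\kappa^{-1/2}I.$$

Now (3.11) and $G\succeq I$ give $\|R^{-1}\|\le\sqrt\kappa/(1-h)$. Lemma 2.2 yields the row $\mathcal W$-property and the upper bound.

For the converse, apply Lemma 3.3 at $\kappa_N$. We obtain $x\ne0$ with $(A_ix)_i=0$ for all $i$. Since $A_0=I$, we have $x_0=0$. Delete row and column $0$ from $A_1,\dots,A_{N-1}$. This leaves $N-1$ ordered matrices of order $N-1$, lying between $I$ and $\kappa_NI$. One of their representatives annihilates the nonzero vector $(x_1,\dots,x_{N-1})^T$.

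Repeat the last block, or append an identity summand, to obtain $k+1$ blocks $M_i^*$ of order $n$. They have a singular representative $R^*$, and they satisfy (1.3) for every $\kappa\ge\kappa_N$.

Finally, for $\kappa<\kappa_N$ put $t=(\kappa-1)/(\kappa_N-1)$. The blocks $(1-t)I+tM_i^*$ satisfy (1.3), and their representative $(1-t)I+tR^*$ has the eigenvalue $1-t$. Hence $\alpha\ge1/(1-t)$, which is the lower bound. □

**Remark 3.4.** The two sides of (3.12) agree asymptotically. Fix $0<t<1$ and let $\kappa=1+t\pi/\ln N$. By Lemma 2.3 and (2.2), both tend to $1/(\mu(1-t))$ as $N\to\infty$. For fixed $N$, both grow like $(\kappa_N-\kappa)^{-1}$ at the threshold, because $h_N'(\kappa_N)>0$.

**Remark 3.5.** Theorems 3.1 and 3.4 give an ordered counterpart of the result of Strang quoted in Remark 3.2. If $I\preceq M_0\preceq M_1\preceq\kappa I$ and $\kappa<9+4\sqrt5$, then $M_0M_1+M_1M_0\succ0$. The constant cannot be increased.

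## 4 Relative perturbation bounds

The estimates of $\alpha_\ell$ above can be substituted into the relative bound of [12, Theorem 4.1], which sums over the blocks. The same argument with $\alpha(\mathbf M)$ avoids that sum. The perturbations need not preserve symmetry or order.

**Theorem 4.1.** *In the setting of Theorem 3.4, let $\mathbf M$ satisfy (1.3) with $\kappa<\kappa_N$, and let $\bar\alpha$ be the upper bound in (3.12). Let $\tilde M_i=M_i+\Delta M_i$ and $\tilde q_i=q_i+\Delta q_i$, where $|\Delta M_i|\le E$ and $|\Delta q_i|\le f$ for all $i$. If $\eta=\bar\alpha\|E\|<1$, then $\tilde{\mathbf M}$ has the row $\mathcal W$-property. If moreover the solution $x^*$ of EVLCP$(\mathbf M,\mathbf q)$ is nonzero, the perturbed solution $y^*$ satisfies*

$$\frac{\|x^*-y^*\|}{\|x^*\|}\le\frac1{1-\eta}\Big(\eta+\frac{\bar\alpha\|f\|}{\|x^*\|}\Big).$$

**Proof.** For every $D\in\mathcal D$ we have $|\sum D_i\Delta M_i|\le E$, so $\|S_{\tilde{\mathbf M}}-S_{\mathbf M}\|\le\|E\|$. By a Neumann series, $S_{\tilde{\mathbf M}}$ is nonsingular and $\|S_{\tilde{\mathbf M}}^{-1}\|\le\bar\alpha/(1-\eta)$. By Lemma 2.1, some $D$ satisfies

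$$S_{\tilde{\mathbf M}}(x^*-y^*)=\sum_iD_i(\Delta M_ix^*+\Delta q_i).$$

The right side has norm at most $\|E\|\|x^*\|+\|f\|$. □

## 5 Numerical examples

**Example 5.1.** Let $\varphi=(1+\sqrt5)/2$. Both matrices in (1.2) have the eigenvalues $\varphi^{\pm2}$, and

$$\varphi^2P'-P=\begin{bmatrix}\varphi^3&\varphi\\ \varphi&\varphi^{-1}\end{bmatrix}\succeq0.$$

Thus $\varphi^{-2}I\preceq P\preceq\varphi^2P'\preceq\varphi^4I$. This is (1.3) with $\kappa=\varphi^6=9+4\sqrt5=\kappa_3$. The first row of $P$ is parallel to the second row of $\varphi^2P'$. So the counterexample of [12], with one block rescaled, has the smallest $\kappa$ of any ordered pair without the row $\mathcal W$-property.

**Example 5.2.** Table 1 evaluates the thresholds for blocks with spectra in a common interval $[\mu,\kappa\mu]$ and $n\ge k+1$.

| Number of blocks $k+1$ | 2 | 3 | 4 | 5 | 100 | 1000 |
|---|---|---|---|---|---|---|
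| Arbitrary, (3.5) | 5.83 | 3.73 | 3 | 2.62 | 1.22 | 1.07 |
| Ordered, $\kappa_{k+2}$ | 17.94 | 9 | 6.52 | 5.36 | 1.94 | 1.56 |
| Ordered and commuting, $\kappa_{k+1}$ | $\infty$ | 17.94 | 9 | 6.52 | 1.94 | 1.56 |

*Table 1: Critical condition numbers, rounded to two decimals.*

Ordering enlarges the admissible value of $\kappa-1$ from about $2/\sqrt k$ to about $\pi/\ln k$. Commutativity then allows exactly one more block.

**Example 5.3.** Consider a periodic square grid with spacing $\delta$ and at least five points in each direction. Let $T\succeq0$ be the fourth-order approximation of $-d^2/dx^2$ with stencil $(1,-16,30,-16,1)/(12\delta^2)$. Put $T_x=T\otimes I$ and $T_y=I\otimes T$. The blocks

$$M_0=I+T_x+T_y,\qquad M_1=I+8T_x+T_y,\qquad M_2=I+8T_x+8T_y$$

discretize an HJB equation with three controls.

Every row of $M_0$ has diagonal entry $1+5/\delta^2$ and off-diagonal absolute sum $17/(3\delta^2)$. Hence $M_0$ is not an $H$-matrix when $\delta^2\le2/3$, and neither Theorem 3.4 nor Theorem 3.5 of [12] applies.

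The blocks commute, and $M_0\preceq M_1\preceq M_2\preceq8M_0$. Our Theorem 3.3 applies with $\theta=2$, $h=2/\sqrt7$ and $\bar M\succeq\frac7{12}I$. So on every such grid the problem is uniquely solvable for all $\mathbf q$, and

$$\alpha_\ell(\mathbf M)\le\frac{12}{7-2\sqrt7}\,2^{-\ell}<7.03\cdot2^{-\ell}.$$

The iteration in Theorem 3.3(iii) contracts by a factor of at most $0.756$ per step, independently of $\delta$.

## 6 Conclusion

Positive definite blocks give a well-posed EVLCP up to explicit and optimal limits on their conditioning. For ordered blocks, the limit is determined in every dimension by a single circulant matrix, and it tends to $1$ only logarithmically in the number of blocks. The bounds of Theorems 3.2 and 3.3(ii) are attained, and that of Theorem 3.1 is optimal over all copies. For general ordered blocks, (3.12) gives the worst case of $\alpha(\mathbf M)$ asymptotically, together with its order of growth at the threshold. We have not determined its exact value for fixed $N$.
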